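# A One-Pass Proof of the PAC Learning Bounds for Realizable-Statistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in learning theory is to determine when minimizing a surrogate loss solves a target prediction problem from finitely many examples. Agarwal (2025) proved that it does so for realizable-statistic models (RSMs) that admit a strongly proper composite surrogate, with sample complexity bounds in terms of both covering numbers and Rademacher complexities. That proof relies on two uniform convergence theorems and a vector-contraction inequality. In this paper, we derive both bounds from one inequality about a single example. The inequality shows that a certain potential is a supermartingale, and one pass over the sample then does the work of symmetrization, contraction and concentration. No ghost sample is needed, and every auxiliary estimate is proved in a few lines. We recover the original statements in full, including their constants and optimization tolerances.

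## 1 Introduction

Between realizable PAC learning [18] and agnostic PAC learning [6] lie models in which labels are random but their conditional distribution has some known structure. The *realizable-statistic models* (RSMs) of Agarwal [1] form a broad family of this kind: a chosen statistic of the conditional label distribution, as a function of the instance, must lie in a known class. The main result of [1] is that approximately minimizing a strongly proper composite surrogate PAC learns such a model. It consists of a regret transfer bound (Theorem 1 there) and two sample complexity bounds (Theorems 2 and 3 there).

The transfer bound is short, and the work lies in controlling the surrogate regret. For the covering number bound, [1] invokes a uniform convergence theorem from [2]. For the Rademacher bound, it invokes a second such theorem [4], together with Maurer's vector-contraction inequality [9], whose constant comes from Szarek's sharp Khintchine inequality [17]. The shortest alternative we know of combines the textbook excess risk bound [16, Chapter 26] with Maurer's argument and Massart's finite class estimate [8]. This still takes three separate arguments: McDiarmid's martingale [10], symmetrization with a ghost sample, and an induction for contraction.

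In this paper, we replace these three arguments by one (see Table 1). Two observations make this possible. First, the basic step of the contraction argument compares two functions on one example, and it holds for every pair of functions. We let one function depend on the example and hold the other fixed. Averaging over the example turns the loss of the fixed function into its true risk, so symmetrization becomes unnecessary. Second, the resulting inequality says that exchanging random signs for real examples, one at a time, produces a supermartingale. Its increments have bounded range, so the same induction also gives the tail bound.

**Table 1:** What three proofs of the RSM bounds require once their citations are unfolded. Appendix A gives details.

| Proof | General tail bounds | Ghost-sample arguments | Inductions over the sample involving suprema | Sharp Khintchine constant |
|---|---|---|---|---|
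| Agarwal [1] | 2 | 2 | 2 | used |
| Assembled from [8, 9, 16] | 1 | 1 | 2 | avoidable |
| This paper | 1 | 0 | 1 | not used |

Several ingredients come from earlier work. The two-function step is that of Meir and Zhang [11], in the vector form of Maurer [9, Lemma 7]. Potentials that combine an observed past with a future of random signs come from the relaxations of Rakhlin, Shamir and Sridharan [12] for online learning. Rakhlin and Sridharan use vector signs in such potentials [13] and derive tail bounds from regret inequalities [14]. The exponential moment argument is that of Hoeffding and Azuma [3, 7]. Our proof of Khintchine's inequality uses a classical Riesz product, usually attributed to Salem and Zygmund [15]; see [5] for background on the inequality. The product cover and the transfer argument are from [1], which credits [19] for inspiring the latter. Our contribution is the shortcut given by the two observations above, which we have not seen used to prove bounds of this kind.

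**Organization of the paper.** Section 2 recalls the model and states the results, and Section 3 concludes. Appendix B contains the complete proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta_{\mathcal Y}$ for the set of distributions on $\mathcal Y$. A *sign vector* is uniformly distributed on $\{\pm1\}^k$ and independent of everything else. On $\mathbb R^m$, let $d_1(\mathbf u,\mathbf v)=\frac1m\|\mathbf u-\mathbf v\|_1$. For a real-valued class $\mathcal G$, the covering number $\mathcal N_1(\eta,\mathcal G,m)$ is the maximum, over $x_1,\dots,x_m$, of the size of a smallest $\eta$-cover of $\{(g(x_i))_{i\le m}:g\in\mathcal G\}$ in $d_1$. The Rademacher complexity under a marginal $\mu$ is
$$\mathcal R_m(\mathcal G)=\mathbf E_{X_1,\dots,X_m\sim\mu}\,\mathbf E_{\boldsymbol\sigma}\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_i g(X_i).$$
As usual, all functions and suprema are assumed measurable. Explicit sample sizes are rounded up to integers.

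## 2 The RSM Setting and Main Results

Section 2.1 recalls the setting of [1]. Section 2.2 states its three main theorems and then the bound from which we derive the sample complexities.

### 2.1 The RSM Setting

**Problem setup.** Let $\mathcal X$ be an instance space, let $\mathcal Y$ and $\widehat{\mathcal Y}$ be finite label and prediction spaces, and let $\mathbf L\in\mathbb R_+^{\mathcal Y\times\widehat{\mathcal Y}}$ be a loss matrix. A distribution $D=(\mu,\mathbf p)$ on $\mathcal X\times\mathcal Y$ has marginal $\mu$ and conditional label distributions $\mathbf p(x)\in\Delta_{\mathcal Y}$. The sample $S$ consists of independent examples $Z_i=(X_i,Y_i)\sim D$, $i\in[m]$. The target risk of $h:\mathcal X\to\widehat{\mathcal Y}$ is $\mathrm{er}^{\mathbf L}_D[h]=\mathbf E[L_{Y,h(X)}]$.

For a surrogate $\psi:\mathcal Y\times\mathbb R^d\to\mathbb R_+$ and a function $\mathbf f:\mathcal X\to\mathbb R^d$, put $\psi_{\mathbf f}(x,y)=\psi(y,\mathbf f(x))$ and $\mathrm{er}^\psi_D[\mathbf f]=\mathbf E[\psi_{\mathbf f}(Z)]$. The risk of a class is the infimum of the risks of its members. An *$\alpha$-approximate minimizer* over $\mathcal F$ is a member of $\mathcal F$ whose empirical risk $\frac1m\sum_i\psi_{\mathbf f}(Z_i)$ is within $\alpha$ of the infimum over $\mathcal F$.

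**Realizable-statistic models.** Fix a statistic $\boldsymbol\tau:\Delta_{\mathcal Y}\to\mathcal C\subseteq\mathbb R^d$ and a class $\mathcal Q$ of functions $\mathcal X\to\mathcal C$. We call $D$ a *$(\boldsymbol\tau,\mathcal Q)$-RSM distribution* if $\boldsymbol\tau\circ\mathbf p\in\mathcal Q$.

Suppose an algorithm $\mathcal A$ returns an estimate $\widehat{\mathbf q}_S$ of the statistic and a predictor $\widehat h_S$ in a class $\mathcal H$. Its sample complexity $m^{\boldsymbol\tau}_{\mathcal A}(\epsilon,\delta)$ is the least sample size from which on
$$\mathbf P_S\big(\mathbf E_X\|\widehat{\mathbf q}_S(X)-\boldsymbol\tau(\mathbf p(X))\|_2^2>\epsilon\big)<\delta$$
for every RSM distribution. The sample complexity $m^{\mathbf L}_{\mathcal A}(\epsilon,\delta)$ is defined likewise, using the event $\mathrm{er}^{\mathbf L}_D[\widehat h_S]-\mathrm{er}^{\mathbf L}_D[\mathcal H]>\epsilon$.

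### 2.2 Main Results

**Definition 1 (Strongly proper composite surrogates [1]).** *Let $\boldsymbol\lambda:\mathcal C\to\mathbb R^d$ be one-to-one, with a left inverse $\boldsymbol\lambda^{-1}:\mathbb R^d\to\mathcal C$, and let $\gamma>0$. The loss $\psi$ is $\gamma$-strongly proper composite for $\boldsymbol\tau$ with link $\boldsymbol\lambda$ if, for all $\mathbf p\in\Delta_{\mathcal Y}$ and $\mathbf u\in\mathbb R^d$,*
$$\mathbf E_{Y\sim\mathbf p}\big[\psi(Y,\mathbf u)-\psi(Y,\boldsymbol\lambda(\boldsymbol\tau(\mathbf p)))\big]\ \ge\ \frac\gamma2\,\|\boldsymbol\lambda^{-1}(\mathbf u)-\boldsymbol\tau(\mathbf p)\|_2^2.\tag{1}$$

Theorems 1–3 carry the same numbers as in [1].

**Theorem 1 (Regret transfer [1]).** *Let $\psi$ satisfy (1). Suppose that $\mathrm{pred}:\mathcal C\to\widehat{\mathcal Y}$ and $\kappa>0$ satisfy, for all $\mathbf p\in\Delta_{\mathcal Y}$ and $\mathbf q\in\mathcal C$,*
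$$\mathbf E_{Y\sim\mathbf p}[L_{Y,\mathrm{pred}(\mathbf q)}]-\min_{\widehat y}\mathbf E_{Y\sim\mathbf p}[L_{Y,\widehat y}]\ \le\ \kappa\,\|\mathbf q-\boldsymbol\tau(\mathbf p)\|_2.\tag{2}$$
*Set $\mathcal H=\mathrm{pred}\circ\mathcal Q$, $\mathcal F=\boldsymbol\lambda\circ\mathcal Q$ and $\mathrm{decode}=\mathrm{pred}\circ\boldsymbol\lambda^{-1}$. Suppose that $0\le\psi_{\mathbf f}\le B$ for all $\mathbf f\in\mathcal F$, where $B>0$. Then for every RSM distribution $D$ and every $\mathbf f\in\mathcal F$,*
$$\mathrm{er}^{\mathbf L}_D[\mathrm{decode}\circ\mathbf f]-\mathrm{er}^{\mathbf L}_D[\mathcal H]\le\kappa\sqrt{\mathbf E_X\|\boldsymbol\lambda^{-1}(\mathbf f(X))-\boldsymbol\tau(\mathbf p(X))\|_2^2}\le\kappa\sqrt{\tfrac2\gamma\big(\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathcal F]\big)}.$$

The original statement also assumes that $(\boldsymbol\tau,\mathrm{pred})$ is $\mathbf L$-calibrated. This is the case $\mathbf q=\boldsymbol\tau(\mathbf p)$ of (2).

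In the next two theorems, $\mathcal F^j=\{f_j:\mathbf f\in\mathcal F\}$ is the class of $j$-th coordinates. The algorithm $\mathcal A$ finds an approximate minimizer $\widehat{\mathbf f}_S$ over $\mathcal F$, and returns $\widehat{\mathbf q}_S=\boldsymbol\lambda^{-1}\circ\widehat{\mathbf f}_S$ and $\widehat h_S=\mathrm{decode}\circ\widehat{\mathbf f}_S$. Throughout, $\epsilon>0$ and $\delta\in(0,1]$.

**Theorem 2 (Sample complexity from $d_1$ covering numbers [1]).** *In the setting of Theorem 1, let each $\psi(y,\cdot)$ be $\rho_1$-Lipschitz for $\|\cdot\|_1$, and let $\widehat{\mathbf f}_S$ be a $(16B/\sqrt m)$-approximate minimizer. Let $M_1(\beta,\delta)$ be the least $m_0$ such that every $m\ge m_0$ satisfies*
$$m\ \ge\ \frac{288B^2}{\beta^2}\Big(\sum_{j=1}^d\ln\mathcal N_1\Big(\frac{\beta}{24\rho_1d},\mathcal F^j,2m\Big)+\ln\frac4\delta\Big).\tag{3}$$
*Then $m^{\boldsymbol\tau}_{\mathcal A}(\epsilon,\delta)\le M_1(\frac{\gamma\epsilon}2,\delta)$ and $m^{\mathbf L}_{\mathcal A}(\epsilon,\delta)\le M_1(\frac{\gamma\epsilon^2}{2\kappa^2},\delta)$. In particular, if $\mathcal N_1(\eta,\mathcal F^j,m)\le N_j(\eta)$ for all $m$, then*
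$$m^{\boldsymbol\tau}_{\mathcal A}(\epsilon,\delta)\le\frac{1152B^2}{\gamma^2\epsilon^2}\Big(\sum_j\ln N_j\Big(\frac{\gamma\epsilon}{48\rho_1d}\Big)+\ln\frac4\delta\Big),$$
$$m^{\mathbf L}_{\mathcal A}(\epsilon,\delta)\le\frac{1152\kappa^4B^2}{\gamma^2\epsilon^4}\Big(\sum_j\ln N_j\Big(\frac{\gamma\epsilon^2}{48\kappa^2\rho_1d}\Big)+\ln\frac4\delta\Big).$$

**Theorem 3 (Sample complexity from Rademacher complexities [1]).** *In the setting of Theorem 1, let each $\psi(y,\cdot)$ be $\rho_2$-Lipschitz for $\|\cdot\|_2$, and let $\widehat{\mathbf f}_S$ be a $(B/(2\sqrt m))$-approximate minimizer. Let $M_2(\beta,\delta)$ be the least $m_0$ such that every $m\ge m_0$ satisfies, for each marginal under consideration,*
$$3\Big(2\sqrt2\,\rho_2\sum_{j=1}^d\mathcal R_m(\mathcal F^j)+B\sqrt{\frac{\ln(2/\delta)}m}\Big)\ \le\ \beta.\tag{4}$$
*Then $m^{\boldsymbol\tau}_{\mathcal A}(\epsilon,\delta)\le M_2(\frac{\gamma\epsilon}2,\delta)$ and $m^{\mathbf L}_{\mathcal A}(\epsilon,\delta)\le M_2(\frac{\gamma\epsilon^2}{2\kappa^2},\delta)$. In particular, if $\mathcal R_m(\mathcal F^j)\le C/\sqrt m$ for all $j$ and $m$, then with $K=2\sqrt2\rho_2Cd+B\sqrt{\ln(2/\delta)}$,*
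$$m^{\boldsymbol\tau}_{\mathcal A}(\epsilon,\delta)\le\frac{36K^2}{\gamma^2\epsilon^2},\qquad m^{\mathbf L}_{\mathcal A}(\epsilon,\delta)\le\frac{36\kappa^4K^2}{\gamma^2\epsilon^4}.$$

We obtain both theorems from the following bound, which holds for any distribution and any class with bounded losses. Bounds of this form are familiar; the simplification lies in its proof.

**Theorem 4 (One-pass surrogate regret bound).** *Suppose $0\le\psi_{\mathbf f}\le B$ for all $\mathbf f\in\mathcal F$. Let the maps $\boldsymbol\phi_{\mathbf f}:\mathcal X\times\mathcal Y\to\mathbb R^k$ satisfy*
$$\psi_{\mathbf f}(z)-\psi_{\mathbf g}(z)\le\|\boldsymbol\phi_{\mathbf f}(z)-\boldsymbol\phi_{\mathbf g}(z)\|_2\qquad\text{for all }\mathbf f,\mathbf g\in\mathcal F\text{ and all }z.\tag{5}$$
*With sign vectors $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_m\in\{\pm1\}^k$, put*
$$R=\mathbf E_S\,\mathbf E_{\boldsymbol\sigma}\sup_{\mathbf f\in\mathcal F}\frac1m\sum_{i=1}^m\boldsymbol\sigma_i^\top\boldsymbol\phi_{\mathbf f}(Z_i).$$
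*Fix $\mathbf f^*\in\mathcal F$ and $t>0$. With probability at least $1-e^{-t}$, every $\alpha$-approximate minimizer $\widehat{\mathbf f}$ satisfies*
$$\mathrm{er}^\psi_D[\widehat{\mathbf f}]-\mathrm{er}^\psi_D[\mathbf f^*]\ \le\ \alpha+4R+B\sqrt{2t/m}.$$

Theorem 2 comes from the choice $\phi_{\mathbf f}=\psi_{\mathbf f}-B/2$, and Theorem 3 from $\boldsymbol\phi_{\mathbf f}(x,y)=\rho_2\mathbf f(x)$.

## 3 Conclusion

Both RSM sample complexity bounds follow from one inequality for a single example and one induction over the sample. The algorithms, tolerances and constants are those of [1]. The present proof can therefore be substituted wherever [1] applies its general theorems, namely in classification, multi-label prediction and subset ranking. As in [1], convexity matters only for computing the approximate minimizer.

## References

[1] Shivani Agarwal. Efficient PAC learning for realizable-statistic models via convex surrogates. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2025.

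[2] Martin Anthony and Peter L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 19:357–367, 1967.

[4] Peter L. Bartlett and Shahar Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

[5] Ron Blei. From Parseval to Grothendieck and a little beyond, part I. *arXiv* 1812.05412, 2018.

[6] David Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inf. Comput.*, 100(1):78–150, 1992.

[7] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[8] Pascal Massart. Some applications of concentration inequalities to statistics. *Ann. Fac. Sci. Toulouse Math.*, 9(2):245–303, 2000.

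[9] Andreas Maurer. A vector-contraction inequality for Rademacher complexities. *arXiv* 1605.00251, 2016.

[10] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[11] Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, 4:839–860, 2003.

[12] Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan. Relax and localize: From value to algorithms. *arXiv* 1204.0870, 2012.

[13] Alexander Rakhlin and Karthik Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. *arXiv* 1503.01212, 2015.

[14] Alexander Rakhlin and Karthik Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *arXiv* 1510.03925, 2015.

[15] Raphaël Salem and Antoni Zygmund. On lacunary trigonometric series. *Proc. Natl. Acad. Sci. USA*, 33:333–338, 1947.

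[16] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[17] Stanisław J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58:197–208, 1976.

[18] Leslie G. Valiant. A theory of the learnable. *Commun. ACM*, 27(11):1134–1142, 1984.

[19] Mingyuan Zhang, Harish G. Ramaswamy, and Shivani Agarwal. Convex calibrated surrogates for the multi-label F-measure. In *International Conference on Machine Learning (ICML)*, 2020.

# Appendix

**Organization of the Appendix.** Appendix A explains the comparison with earlier proofs. Appendix B proves Theorems 1–4 and does not depend on any cited result.

## A Supplement to Section 1 (Earlier Proofs)

**The proof in [1].** The two tail bounds counted in Table 1 are Theorems 9 and 13 of [1]. Both are quoted there, and the standard proof of each uses a ghost sample. Theorem 13 also uses McDiarmid's inequality, which is proved by an induction over the sample. The other induction is in the proof of Maurer's inequality, quoted as Lemma 2 of [1].

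**The assembled proof.** One applies McDiarmid's inequality to the supremum of the deviations and symmetrizes its expectation. The resulting Rademacher average is bounded either by contraction or by a cover. With Szarek's constant, this route gives $2\sqrt2$ where Theorem 4 has $4$. Both are smaller than the coefficient $6\sqrt2$ in (4).

**The tolerance in Theorem 2.** The proof of [1, Theorem 11] asserts that the sample size requirement (3) forces $16B/\sqrt m\le\beta/3$. That inequality means $m\ge2304B^2/\beta^2$, which (3) guarantees only when its bracket is at least $8$. For a class of two real-valued functions and $\delta=1/2$, the bracket is at most $\ln16<3$. This affects only constants, and Appendix B.3 shows that the stated constants are valid in all cases.

## B Supplement to Section 2 (Proofs of the Main Results)

### B.1 Proof of Theorem 1

*Proof.* **(of Theorem 1)** The RSM assumption places $\mathbf f^*=\boldsymbol\lambda\circ\boldsymbol\tau\circ\mathbf p$ in $\mathcal F$. Let $w(x)=\|\boldsymbol\lambda^{-1}(\mathbf f(x))-\boldsymbol\tau(\mathbf p(x))\|_2$. No predictor has risk below $\mathbf E_X\min_{\widehat y}\mathbf E_{Y\sim\mathbf p(X)}[L_{Y,\widehat y}]$, so averaging (2) over $X$ gives
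$$\mathrm{er}^{\mathbf L}_D[\mathrm{decode}\circ\mathbf f]-\mathrm{er}^{\mathbf L}_D[\mathcal H]\le\kappa\,\mathbf E[w(X)]\le\kappa\sqrt{\mathbf E[w(X)^2]}.$$
Averaging (1) gives $\frac\gamma2\mathbf E[w(X)^2]\le\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathbf f^*]$. As this holds for every $\mathbf f\in\mathcal F$, it also shows that $\mathrm{er}^\psi_D[\mathbf f^*]=\mathrm{er}^\psi_D[\mathcal F]$. ∎

Thus surrogate regret at most $\gamma\epsilon/2$ gives squared estimation error at most $\epsilon$, and surrogate regret at most $\gamma\epsilon^2/(2\kappa^2)$ gives target regret at most $\epsilon$. For Theorems 2 and 3 it therefore suffices to show that (3), respectively (4), implies
$$\mathbf P_S\big(\mathrm{er}^\psi_D[\widehat{\mathbf f}_S]-\mathrm{er}^\psi_D[\mathbf f^*]>\beta\big)<\delta.\tag{6}$$
The explicit bounds follow by substituting the two values of $\beta$ and solving for $m$.

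### B.2 Proof of Theorem 4

We first prove the two classical estimates that we need.

**Lemma 1 (Hoeffding and Khintchine estimates).**

*(i) If $\mathbf E U\le0$ and $U$ lies in an interval of length $2b$, then $\mathbf E e^{sU}\le e^{s^2b^2/2}$ for all $s\ge0$.*

*(ii) For $\mathbf v\in\mathbb R^k$ and a sign vector $\boldsymbol\sigma$, we have $\|\mathbf v\|_2\le2\,\mathbf E|\boldsymbol\sigma^\top\mathbf v|$.*

*Proof.* **(of Lemma 1)** (i) The function $s\mapsto\ln\mathbf Ee^{sU}$ vanishes at $0$ and has slope $\mathbf EU\le0$ there. Its second derivative is the variance of $U$ under the law reweighted by $e^{sU}$. This is at most $b^2$, since $U$ is within $b$ of the midpoint of the interval. Integrate twice.

(ii) We may take $\|\mathbf v\|_2=1$. Let $P=\prod_j(1+\mathrm i\sigma_jv_j)$, where $\mathrm i^2=-1$. Then $|P|^2=\prod_j(1+v_j^2)\le e<4$, and $\mathbf E[\sigma_jP]=\mathrm iv_j$ by independence. Hence $1=|\mathbf E[(\boldsymbol\sigma^\top\mathbf v)P]|\le2\,\mathbf E|\boldsymbol\sigma^\top\mathbf v|$. ∎

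Now work in the setting of Theorem 4, and write
$$\ell_{\mathbf f}=\psi_{\mathbf f}-\psi_{\mathbf f^*}\in[-B,B],\qquad r(\mathbf f)=\mathbf E[\ell_{\mathbf f}(Z)]=\mathrm{er}^\psi_D[\mathbf f]-\mathrm{er}^\psi_D[\mathbf f^*].$$
Subtracting $\boldsymbol\phi_{\mathbf f^*}$ from every $\boldsymbol\phi_{\mathbf f}$ changes neither (5) nor $R$, so assume $\boldsymbol\phi_{\mathbf f^*}=\mathbf 0$. All suprema below are over $\mathcal F$. Each is bounded below by its nonrandom value at $\mathbf f^*$, so its expectation is defined.

**Lemma 2 (Exchanging one example for one sign vector).** *Let $Z\sim D$ and let $\boldsymbol\sigma$ be a sign vector. For every $A:\mathcal F\to\mathbb R$,*
$$\mathbf E\sup_{\mathbf f}\big[A(\mathbf f)+r(\mathbf f)-\ell_{\mathbf f}(Z)\big]\ \le\ \mathbf E\sup_{\mathbf f}\big[A(\mathbf f)+4\boldsymbol\sigma^\top\boldsymbol\phi_{\mathbf f}(Z)\big].$$

*Proof.* **(of Lemma 2)** Denote the supremum on the right by $T(Z,\boldsymbol\sigma)$. Fix $z,\mathbf f,\mathbf g$. Use $\mathbf f$ as a candidate in one of $T(z,\pm\boldsymbol\sigma)$ and $\mathbf g$ in the other. The better of the two assignments gives
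$$T(z,\boldsymbol\sigma)+T(z,-\boldsymbol\sigma)\ \ge\ A(\mathbf f)+A(\mathbf g)+4\,\big|\boldsymbol\sigma^\top(\boldsymbol\phi_{\mathbf f}(z)-\boldsymbol\phi_{\mathbf g}(z))\big|.$$
Average over $\boldsymbol\sigma$ and apply Lemma 1(ii) and (5):
$$2\,\mathbf E_{\boldsymbol\sigma}T(z,\boldsymbol\sigma)\ \ge\ \big[A(\mathbf f)+2\ell_{\mathbf f}(z)\big]+\big[A(\mathbf g)-2\ell_{\mathbf g}(z)\big].$$
Take the supremum over $\mathbf g$, then average over $z\sim D$, and only then take the supremum over $\mathbf f$:
$$2\,\mathbf ET\ \ge\ \sup_{\mathbf f}\big[A(\mathbf f)+2r(\mathbf f)\big]+\mathbf E\sup_{\mathbf g}\big[A(\mathbf g)-2\ell_{\mathbf g}(Z)\big].$$
A sum of suprema is at least the supremum of the sum, so the right side is at least $2\,\mathbf E\sup_{\mathbf f}[A(\mathbf f)+r(\mathbf f)-\ell_{\mathbf f}(Z)]$. ∎

*Proof.* **(of Theorem 4)** We may assume $R<\infty$. For $0\le n\le m$, define
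$$V_n=\mathbf E\Big[\sup_{\mathbf f}\Big(\sum_{i\le n}\big(r(\mathbf f)-\ell_{\mathbf f}(Z_i)\big)+4\sum_{i>n}\boldsymbol\sigma_i^\top\boldsymbol\phi_{\mathbf f}(Z_i)\Big)\ \Big|\ Z_1,\dots,Z_n\Big].$$
Then $V_0=4mR$. Every $\alpha$-approximate minimizer has $\sum_i\ell_{\widehat{\mathbf f}}(Z_i)\le m\alpha$, so
$$V_m\ge m\big(r(\widehat{\mathbf f})-\alpha\big).\tag{7}$$

Fix $n\ge1$ and $Z_1,\dots,Z_{n-1}$. Let $A(\mathbf f)$ collect the terms with $i\ne n$, which are independent of $(Z_n,\boldsymbol\sigma_n)$. Applying Lemma 2 and averaging over the variables with $i>n$ gives
$$\mathbf E_{Z_n}V_n\le V_{n-1}.$$
Changing $Z_n$ changes each $\ell_{\mathbf f}(Z_n)$, and hence $V_n$, by at most $2B$. By induction every $V_n$ is therefore finite, and Lemma 1(i) gives
$$\mathbf E_{Z_n}e^{s(V_n-V_{n-1})}\le e^{s^2B^2/2}.$$

Iterating yields $\mathbf Ee^{s(V_m-V_0)}\le e^{ms^2B^2/2}$. Markov's inequality with $s=\sqrt{2t/m}/B$ now gives
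$$\mathbf P\big(V_m>4mR+B\sqrt{2mt}\big)\le e^{t-2t}=e^{-t}.$$
Together with (7), this proves the theorem. ∎

### B.3 Proof of Theorem 2

*Proof.* **(of Theorem 2)** Assume (3). Put $\eta=\beta/(24\rho_1d)$ and $\Lambda=\sum_j\ln\mathcal N_1(\eta,\mathcal F^j,2m)$. We use Theorem 4 with $k=1$ and $\phi_{\mathbf f}=\psi_{\mathbf f}-B/2$, which clearly satisfies (5).

To bound $R$, fix a sample $z_i=(x_i,y_i)$, $i\in[m]$. Each $\mathcal F^j$ has an $\eta$-cover $C_j\subset\mathbb R^m$ on $x_1,\dots,x_m$ of size at most $\mathcal N_1(\eta,\mathcal F^j,2m)$. (List each point twice, take a cover, and average the two coordinates belonging to each point.) For each $(\mathbf u^1,\dots,\mathbf u^d)\in\prod_jC_j$, define $\mathbf v\in[-B/2,B/2]^m$ by
$$v_i=\min\{B,\ \psi(y_i,(u^1_i,\dots,u^d_i))\}-B/2.$$
There are at most $e^\Lambda$ such vectors. Truncation at $B$ cannot increase the distance to a point of $[0,B]$. By the Lipschitz condition, every $(\phi_{\mathbf f}(z_i))_{i\le m}$ is therefore within $d_1$ distance $\rho_1d\eta=\beta/24$ of one of them.

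For a sign vector $\boldsymbol\sigma\in\{\pm1\}^m$, Jensen's inequality and Lemma 1(i) give
$$\mathbf E\max_{\mathbf v}\boldsymbol\sigma^\top\mathbf v\le\inf_{s>0}\frac1s\ln\sum_{\mathbf v}\mathbf Ee^{s\boldsymbol\sigma^\top\mathbf v}\le\inf_{s>0}\Big(\frac\Lambda s+\frac{msB^2}8\Big)=B\sqrt{\frac{m\Lambda}2}.$$
Hence $4R\le\beta/6+B\sqrt{8\Lambda/m}$.

It remains to check the constants. Let $a=256/190$ and $t=\ln(4/\delta)-a$. Since $a<1.35<\ln4$, we have $t>0$ and $e^{-t}<\delta$. Note that $16=\sqrt{190a}$. By Theorem 4, the Cauchy–Schwarz inequality and (3), with probability at least $1-e^{-t}$,
$$\begin{aligned}
r(\widehat{\mathbf f}_S)&\le\frac\beta6+\frac B{\sqrt m}\big(\sqrt{190a}+\sqrt{8\Lambda}+\sqrt{2t}\big)\\
&\le\frac\beta6+B\sqrt{\frac{200\,(\Lambda+\ln(4/\delta))}m}\\
&\le\frac\beta6+\beta\sqrt{\frac{200}{288}}\ =\ \beta.
\end{aligned}$$
This proves (6). ∎

### B.4 Proof of Theorem 3

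*Proof.* **(of Theorem 3)** Assume (4). We use Theorem 4 with $k=d$ and $\boldsymbol\phi_{\mathbf f}(x,y)=\rho_2\mathbf f(x)$, for which (5) is the Lipschitz condition. Maximizing each coordinate separately gives $R\le\rho_2\sum_j\mathcal R_m(\mathcal F^j)$.

Take $t=\ln(2/\delta)>1/4$, so that $B/(2\sqrt m)\le B\sqrt{t/m}$. With probability at least $1-\delta/2$,
$$r(\widehat{\mathbf f}_S)\le4\rho_2\sum_{j=1}^d\mathcal R_m(\mathcal F^j)+(1+\sqrt2)\,B\sqrt{\frac{\ln(2/\delta)}m}.$$
Since $4\le6\sqrt2$ and $1+\sqrt2\le3$, the right side is at most $\beta$ by (4). This proves (6). ∎
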